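\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ed}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[Partial regularity of the metric extrapolation]{Partial regularity of the metric extrapolation in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The metric extrapolation continues a Wasserstein geodesic past the time at which its particles collide. We describe the resulting measure on $\R^d$, at every time. Suppose that the two data have positive, locally $\alpha$-H\"older densities, $0<\alpha<1$, on open sets with countably rectifiable boundaries, and that the initial density is bounded. We prove that the extrapolation has a locally H\"older density outside a closed set of Hausdorff dimension at most $d-1+1/(1+\alpha)$, and that this bound is attained. Outside this set the density is smooth, or analytic, if the data are. For uniform measures, and more generally for smooth densities of which the first is locally log-concave and the second locally log-convex, the singular set is countably $(d-1)$-rectifiable. No convexity of the supports is required.
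\end{abstract}

\maketitle

\section{Introduction}

Two points $x_0,x_1$ of a Euclidean space determine a uniform motion for all times, and its position at time $t>1$ minimizes $|x-x_1|^2/(t-1)-|x-x_0|^2/t$. In the Wasserstein space $(\mc P_2(\R^d),W_2)$ a minimizing geodesic from $\nu_0$ to $\nu_1$ may have no such continuation, because the particles that it transports collide. Gallou\"et, Natale and Todeschi \cite{GNT1,GNT2} proposed to retain the variational description, and defined the \emph{metric extrapolation} $\nu_t$ as the solution of
\begin{equation}\label{eq:P}\tag{$\mc P$}
\min_{\eta\in\mc P_2(\R^d)}\left\{\frac{W_2^2(\eta,\nu_1)}{2(t-1)}-\frac{W_2^2(\eta,\nu_0)}{2t}\right\}.
\end{equation}
They proved that $\nu_t$ exists, is unique, and lies on the geodesic as long as the latter can be continued. For $d=1$ they identified it with the sticky particle evolution of Brenier and Grenier \cite{BG}, which is given by a convex envelope.

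No such formula is available for $d\geq2$. One expects regions where mass moves freely and has a regular density, separated by thin sets on which it has concentrated. In this article we prove that this picture is correct for H\"older densities, and we find exactly how large the concentration set can be.

\subsection{The extrapolation map}
It is shown in \cite{GNT2} that $\nu_t=(t\Id-(t-1)\nabla u^*)_\#\nu_1$, where $u$ solves
\begin{equation}\label{eq:D}\tag{$\mc P^*$}
\inf\left\{\int u\,\ed\nu_0+\int u^*\ed\nu_1~:~u-\frac{t-1}{t}\frac{|\cdot|^2}{2}\text{ is convex and l.s.c.}\right\}.
\end{equation}
The map $t\Id-(t-1)\nabla u^*$ is the Lipschitz gradient of a convex function. Its fibres are convex sets, which we call \emph{faces}. A face consists of the particles that occupy the same position at time $t$.

Because of the constraint in \eqref{eq:D}, the map $\nabla u^*$ does not in general push $\nu_1$ to $\nu_0$, but to a measure dominated by $\nu_0$ in convex order. The Monge--Amp\`ere equation may therefore fail on every face that is not a point, and the map need not be $C^1$ even for smooth densities (Section \ref{sec:atom}).

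\subsection{Partial regularity}
We call a subset of $\R^d$ \emph{countably rectifiable} if it is covered by countably many Lipschitz images of $\R^{d-1}$. Throughout the paper $t>1$ and $\alpha\in(0,1)$, and the data satisfy the following assumption.

\begin{itemize}
\item[(H)] For $i=0,1$, the measure $\nu_i\in\mc P_2(\R^d)$ is concentrated on an open set $\Omega_i$ with countably rectifiable boundary, where it has a positive density $\rho_i\in C^{0,\alpha}_{\mathrm{loc}}(\Omega_i)$. The density $\rho_0$ is bounded.
\end{itemize}
The sets $\Omega_i$ may be unbounded or disconnected, so that jumps of the densities across Lipschitz interfaces are allowed.

Our main result is Theorem \ref{th:main}. Under (H) there is a closed set $\Sigma_t$ with
\begin{equation}\label{eq:dim}
\dim_{\mc H}\Sigma_t\leq d-1+\frac1{1+\alpha},
\end{equation}
outside of which $\nu_t$ has a locally $\alpha$-H\"older density. This density is $C^\infty$, or analytic, if $\rho_0$ and $\rho_1$ are. The bound \eqref{eq:dim} is attained for all $d$, $\alpha$ and $t$ (Proposition \ref{prop:sharp}).

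If in addition the densities are smooth, $\rho_0$ is locally log-concave and $\rho_1$ is locally log-convex, then $\Sigma_t$ is countably rectifiable (Theorem \ref{th:rect}). This covers the extrapolation of shapes computed in \cite[Section 6]{GNT2}. For two uniform measures on Lipschitz domains, $\nu_t$ is at every time the sum of an analytic density on an open set and of a measure on a closed countably rectifiable set.

For general $C^\infty$ densities, \eqref{eq:dim} gives the bound $d-1/2$. Rectifiability can then fail (Remark \ref{rem:smooth}), and we do not know whether the dimension can exceed $d-1$.

\subsection{An approximate Monge--Amp\`ere equation}
The right-hand side of \eqref{eq:dim} is the Morse--Sard bound for the critical values of a $C^{1,\alpha}$ map from $\R^d$ to itself \cite{Mor}. We thus show that the extrapolation map, which is only Lipschitz, obeys the same bound.

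We first prove that the defect in the Monge--Amp\`ere equation is $O(\ell^\alpha)$ on an interior face of diameter $\ell$. Strict convexity at some scale makes the faces short, and short faces make the equation accurate enough to propagate strict convexity to the next scale. Hence the points with non-degenerate Hessian form an open set on which the equation holds exactly.

Near a degenerate point, the faces at distance $r$ can be much longer than $r$, and the size of the defect does not give the sharp exponent. However, the faces are almost parallel to the kernel of the Hessian, and the defect varies slowly along each face away from its endpoints. We can therefore differentiate the equation in the direction of the kernel. The errors due to the endpoints are small only on average, and are handled by a covering argument.

\subsection{Related works}
Up to dilations, \eqref{eq:D} is dual to the barycentric transport problem, whose solution was described by Gozlan and Juillet \cite{GJ}. In that language $\nu_t$ is the law of the optimal displacement. The problem is also equivalent to Wasserstein projections in convex order \cite{ACJ,KR,KKN}. Their stability is studied in \cite{AJ,KKN}, the Gaussian case is solved in \cite{AJ}, and the duality is extended to several measures in \cite{GNT3}. We are not aware of previous results on the regularity of $\nu_t$, or on the size of its singular set, for non-Gaussian data in dimension $d\geq2$.

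For classical optimal maps, regularity outside a closed set of measure zero was proved by Figalli and Kim \cite{FK} and by De Philippis and Figalli \cite{DF}. In those works the Jacobian equation holds almost everywhere. For the Rochet--Chon\'e problem, which also has a convexity constraint, see \cite{MRZ,CFZ}. The Lebesgue decomposition of the mass in the adhesion model, another multi-dimensional version of sticky particles, is studied in \cite{LP}.

Several of our tools have precedents. The iteration of Section \ref{sec:regular} is Caffarelli's perturbation method \cite{Caf}. The comparison of Hessians along a flat piece of a convex function is familiar from the study of convex envelopes \cite{ALL}. Lemma \ref{lem:mid} is a measure contraction estimate of the type established by Caravenna and Daneri \cite{CD}. The law of the variable $Y'$ in Lemma \ref{lem:balance} is the forward projection of \cite{ACJ,KR}. This projection was recently used to prove contraction theorems \cite{A1,A2}, under convexity assumptions similar to those of Section \ref{sec:rect}.

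\subsection{Structure of the paper}
Section \ref{sec:faces} collects the properties of faces. In Section \ref{sec:MA} we derive the approximate equation and study regular points. Section \ref{sec:dim} contains the proof of \eqref{eq:dim}, Section \ref{sec:rect} the rectifiability result, and Section \ref{sec:ex} the examples.

\section{Faces and balance of mass}\label{sec:faces}

In this section we rescale the problem and express its optimality conditions face by face.

\subsection{Normalization}
We use the following facts from \cite[Lemmas 2.4, 2.5 and Theorem 2.6]{GNT2}. Problem \eqref{eq:D} has a solution. An admissible $u$ is a solution if and only if $(\nabla u^*)_\#\nu_1$ is dominated by $\nu_0$ in convex order and $u-(t-1)|\cdot|^2/(2t)$ has the same integral for these two measures. In this case $\nu_t=(t\Id-(t-1)\nabla u^*)_\#\nu_1$. The integrals are finite, since \eqref{eq:D} has a finite value and $u^*$ grows at most quadratically.

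Fix a solution $u$ and set
\[
\mu\coloneqq(t\Id)_\#\nu_1,\quad \nu\coloneqq((t-1)\Id)_\#\nu_0,\quad U\coloneqq t\Omega_1,\quad V\coloneqq(t-1)\Omega_0 .
\]
We use the same letters for the densities of $\mu$ and $\nu$, extended by zero outside $U$ and $V$. Define
\[
\varphi(y)\coloneqq t(t-1)u^*(y/t),\qquad g\coloneqq\tfrac12|\cdot|^2-\varphi,\qquad f\coloneqq\varphi^*-\tfrac12|\cdot|^2 .
\]
These three functions are convex. The maps $P\coloneqq\nabla\varphi$ and $T\coloneqq\nabla g=\Id-P$ are $1$-Lipschitz, and $T(y)\in\partial f(P(y))$ for all $y$. The facts above become
\begin{equation}\label{eq:opt}
P_\#\mu\preceq_C\nu,\qquad\int f\,\ed P_\#\mu=\int f\,\ed\nu,\qquad\nu_t=T_\#\mu,
\end{equation}
where $\preceq_C$ denotes the convex order.

Let $\mc D$ be the set, of full measure, where $T$ is differentiable. On $\mc D$ we write
\[
H\coloneqq D^2g,\qquad A\coloneqq D^2\varphi=I-H,\qquad J\coloneqq\det A,
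\]
so that $0\leq H\leq I$. The face of $y$ and its diameter are
\[
G(y)\coloneqq T^{-1}(T(y))=\partial g^*(T(y)),\qquad\ell(y)\coloneqq\diam G(y).
\]
A face is closed and convex. On it $g$ is affine and $P$ is a translation. A set of the form $T^{-1}(B)$, with $B$ Borel, is called \emph{saturated}.

If a face $G=\partial g^*(p)$ is compact, then $p$ is interior to $\dom g^*$. By upper semicontinuity of $\partial g^*$, the open saturated sets $T^{-1}(B_r(p))$ then form a basis of neighbourhoods of $G$. Finally, let $\Gamma$ be the set of interior points of $\dom g^*$ at which $g^*$ is not differentiable. It is covered by countably many Lipschitz hypersurfaces \cite{Zaj}.

\begin{lemma}\label{lem:balance}
There are random variables $Y,Y'$ with densities $\mu$ and $(\nu\circ P)J$, such that $T(Y')=T(Y)$ and $\E[Y'|Y]=Y$.
\end{lemma}
\begin{proof}
By \eqref{eq:opt} and Strassen's theorem \cite{Str}, there are $Y\sim\mu$ and $X\sim\nu$ with $\E[X|Y]=P(Y)$. The variable
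\[
f(X)-f(P(Y))-T(Y)\cdot(X-P(Y))
\]
is non-negative and has mean zero. Hence it vanishes, and $T(Y)\in\partial f(X)$ almost surely. Set $Y'\coloneqq X+T(Y)\in\partial\varphi^*(X)$. Then $P(Y')=X$, $T(Y')=T(Y)$ and $\E[Y'|Y]=Y$.

The set $Z$ of points $x$ for which $P^{-1}(x)=\partial\varphi^*(x)$ has more than one element is Lebesgue null. So $Y'\notin P^{-1}(Z)$ almost surely, and $J=0$ a.e.\ on $P^{-1}(Z)$ by the area formula. For a Borel set $B$ disjoint from $P^{-1}(Z)$, the same formula gives $\mathbb P(Y'\in B)=\nu(P(B))=\int_B(\nu\circ P)J$.
\end{proof}

For a saturated set $N$, the events $Y\in N$ and $Y'\in N$ coincide. Therefore
\begin{equation}\label{eq:balance}
\int_N\mu=\int_N(\nu\circ P)J\qquad\text{and}\qquad\int_N\Psi\mu\leq\int_N\Psi\,(\nu\circ P)J
\end{equation}
for every $\Psi\geq0$ such that $\Psi(Y)\leq\E[\Psi(Y')|Y]$ on $\{Y\in N\}$.

\subsection{Geometry of faces}
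The next two lemmas use only that $g$ is convex with $1$-Lipschitz gradient.

\begin{lemma}\label{lem:hess}
The following holds.
\begin{enumerate}
\item If $y\in\mc D$ is the barycenter of a probability measure $\theta$ on $G(y)\cap\mc D$, then $A(y)\geq\int A\,\ed\theta$. In particular $A(Y)\geq\E[A(Y')|Y]$ almost surely.
\item If $y_0,y_1$ lie in the same face, $0<\lambda<1$, and both $y_0$ and $y_\lambda\coloneqq(1-\lambda)y_0+\lambda y_1$ belong to $\mc D$, then $(1-\lambda)H(y_\lambda)\leq H(y_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $e$, the function $z\mapsto r^{-2}(g(z+re)+g(z-re)-2g(z))$ takes values in $[0,1]$. It is convex on $G(y)$, because $g$ is affine there. Apply Jensen's inequality and let $r\to0$ to get $H(y)\leq\int H\,\ed\theta$. Since $Y'$ has a density, its conditional law given $Y=y$ is an admissible $\theta$ for $\mu$-a.e.\ $y$.

For the second point, subtract an affine function so that $g$ and $\nabla g$ vanish on the face. Then $g(y_\lambda+(1-\lambda)z)\leq(1-\lambda)g(y_0+z)$, and it suffices to expand both sides at $z=0$.
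\end{proof}

\begin{lemma}\label{lem:mid}
Let $K$ be compact and suppose that $N\coloneqq T^{-1}(T(K))$ is bounded. There is a Borel map $a:N\to K$ with $a(y)\in G(y)$, such that $m(y)\coloneqq(y+a(y))/2$ satisfies $|m^{-1}(B)|\leq2^d|B|$ for every Borel set $B$.
\end{lemma}
\begin{proof}
For $p\in T(K)$ let $b(p)$ be the lexicographically smallest point of $K\cap T^{-1}(p)$, and set $a\coloneqq b\circ T$. By Lusin's theorem for the image under $T$ of Lebesgue measure on $N$, it suffices to prove the estimate for the restriction of $m$ to $T^{-1}(K')$, where $K'\subset T(K)$ is a compact set on which $b$ is continuous.

Consider the convex Lipschitz function
\[
\psi(z)\coloneqq\max_{p\in K'}\{g^*(p)+b(p)\cdot(z-p)\}.
\]
We have $b(p)\in\partial g^*(p)$, and $g^*$ is strongly convex. So for $z\in K'$ the maximum is attained only at $p=z$, and $\psi$ is differentiable at $z$ with gradient $b(z)$. The mollifications $\psi_n$ of $\psi$ thus satisfy $\nabla\psi_n\to b$ on $K'$.

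The Lipschitz maps $m_n\coloneqq(\Id+\nabla\psi_n\circ T)/2$ are injective. Indeed, suppose $m_n(y)=m_n(y')$ and take the scalar product with $T(y)-T(y')$. Since $\nabla\psi_n$ is monotone and $(y-y')\cdot(T(y)-T(y'))\geq|T(y)-T(y')|^2$, we get $T(y)=T(y')$ and then $y=y'$. Moreover
\[
\det Dm_n=2^{-d}\det\big(I+(D^2\psi_n\circ T)H\big)\geq2^{-d},
\]
because a product of two positive semidefinite matrices has non-negative eigenvalues. Hence $m_n$ pushes Lebesgue measure to a measure with density at most $2^d$. Since $m_n\to m$ on $T^{-1}(K')$, the estimate passes to the limit.
\end{proof}

\section{The Monge--Amp\`ere equation and regular points}\label{sec:MA}

On the open set $W\coloneqq U\cap P^{-1}(V)$, the function $\omega\coloneqq\mu/(\nu\circ P)$ is positive and locally $\alpha$-H\"older. The Monge--Amp\`ere equation reads $J=\omega$. In this section we estimate its defect
\[
\sigma\coloneqq\log J-\log\omega,
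\]
and we show that it vanishes near every point of $W\cap\mc D$ where $H$ is positive definite.

\subsection{Size of the defect}

\begin{lemma}\label{lem:jac}
Let $N\subset U$ be a bounded saturated set and let $k>0$.
\begin{enumerate}
\item If $\mu\geq k^d\,\nu\circ P$ on $N$, then $J\geq k^d$ a.e.\ on $N$.
\item If moreover $\mu\leq k_1^d\,\nu\circ P$ on $N$ and $\sup_N\nu\circ P\leq\Lambda\inf_N\nu\circ P$, then $J^{1/d}\leq k+2^{d+1}\Lambda(k_1-k)$ a.e.\ on $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\det^{1/d}$ is concave and non-decreasing on positive semidefinite matrices. By Lemma \ref{lem:hess} we may take $\Psi=(k-J^{1/d})_+$ in \eqref{eq:balance}, which gives
\[
\int_N\Psi\,\big(\mu-(\nu\circ P)J\big)\leq0 .
\]
The second factor is positive wherever $\Psi>0$. This proves the first point.

For the second, let $K\subset N\cap\mc D$ be a compact set of positive measure on which $J^{1/d}\geq k+\delta$, and apply Lemma \ref{lem:mid} on $N'\coloneqq T^{-1}(T(K))\subset N$. For a.e.\ $y\in N'$, both $y$ and $m(y)$ lie in $\mc D$ and $J(y)\geq k^d$. Lemma \ref{lem:hess} then gives $J^{1/d}(m(y))\geq k+\delta/2$. So $J^{1/d}\geq k+\delta/2$ on a subset of $N'$ of measure at least $2^{-d}|N'|$.

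It follows that the average of $J^{1/d}$ on $N'$ with weight $\nu\circ P$ is at least $k+2^{-d-1}\delta/\Lambda$. By \eqref{eq:balance} and Jensen's inequality, this average is at most $k_1$.
\end{proof}

\begin{proposition}\label{prop:defect}
Every compact face contained in $W$ has an open saturated neighbourhood $N\Subset W$ such that, for some constants $c,C>0$,
\begin{equation}\label{eq:defect}
cI\leq A\leq I\qquad\text{and}\qquad|\sigma|\leq C\ell^\alpha\qquad\text{a.e.\ on }N.
\end{equation}
\end{proposition}
\begin{proof}
Take $N=T^{-1}(B)\Subset W$, with $B$ a small open ball in $\dom g^*$. Lemma \ref{lem:jac} gives $J\geq\inf_N\omega$, and $A\geq JI$ because $0\leq A\leq I$.

Now apply both parts of that lemma to $N'=T^{-1}(B')$, for each ball $B'\subset B$ with rational center and radius, taking $k^d=\inf_{N'}\omega$ and $k_1^d=\sup_{N'}\omega$. We obtain $|\sigma|\leq C(\diam N')^\alpha$ a.e.\ on $N'$, with $C$ independent of $B'$. When $B'$ shrinks to $T(y)$, the diameter of $N'$ tends to $\ell(y)$.
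\end{proof}

From now on $N$ denotes a set as in Proposition \ref{prop:defect}, and constants may depend on it.

\subsection{Regular points}\label{sec:regular}
For $B_r(y)\subset N$ define
\[
\ex(y,r)\coloneqq r^{-2}\min_Q\|g-Q\|_{L^\infty(B_r(y))},\qquad\delta(y,r)\coloneqq\operatorname*{ess\,osc}_{B_{r/2}(y)}\log J,
\]
where $Q$ runs over polynomials of degree at most two. Replacing $g$ by $\varphi$ does not change $\ex$.

Choose a smooth concave $\vartheta:\R\to\R$ that equals $\log$ on $[c,1]$ and whose derivative lies between two positive constants. The operator $F(M)\coloneqq\tr\vartheta(M)$ is smooth, concave and uniformly elliptic, and $F(D^2\varphi)=\log J$ a.e.\ on $N$. We use the standard theory of such operators \cite{CC,GT}: solvability of the Dirichlet problem in a ball, the Alexandrov--Bakelman--Pucci (ABP) estimate, the interior $C^{2,\bar\alpha}$ estimate of Evans and Krylov, and Caffarelli's interior $W^{2,m}$ estimate for $d<m<\infty$.

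\begin{lemma}\label{lem:iter}
For every $\beta\in(0,1)$ there are $\kappa\in(0,1)$ and $C>0$ with the following property. Let $B_{r_0}(y)\subset N$ and $r_j\coloneqq\kappa^jr_0$. If $\delta(y,r_j)\leq Mr_j^\beta$ for $0\leq j<n$, then
\[
\ex(y,r_n)\leq\kappa^{n\beta}\big(\ex(y,r_0)+CMr_0^\beta\big).
\]
\end{lemma}
\begin{proof}
It suffices to prove that, for $\kappa\leq1/8$,
\begin{equation}\label{eq:step}
\ex(y,\kappa r)\leq C\kappa\ex(y,r)+C\kappa^{-2}\delta(y,r),
\end{equation}
and to iterate with $\kappa$ so small that $C\kappa\leq\kappa^\beta/2$.

Rescale to $y=0$, $r=1$, and subtract an affine function so that $|\varphi|\leq1$ on $B_1$. Let $v$ solve $F(D^2v)=\operatorname{ess\,inf}_{B_{1/2}}\log J$ in $B_{1/2}$, with $v=\varphi$ on the boundary. By the ABP estimate $|v-\varphi|\leq C\delta(0,1)\leq C$. By the Evans--Krylov estimate, $v$ is bounded in $C^{2,\bar\alpha}(B_{1/4})$.

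For any quadratic polynomial $Q$, the first derivatives of $v-Q$ solve the homogeneous linearized equation, whose coefficients are bounded in $C^{0,\bar\alpha}$. Schauder estimates and interpolation give
\[
\|D^3v\|_{L^\infty(B_{1/8})}\leq C\min_Q\|v-Q\|_{L^\infty(B_{1/4})}\leq C\big(\ex(0,1)+\delta(0,1)\big).
\]
Comparing $\varphi$ on $B_\kappa$ with the Taylor polynomial of $v$ at $0$ yields \eqref{eq:step}.
\end{proof}

We will also use that the optimal polynomials $Q_j$ on $B_{r_j}(y)$ satisfy
\begin{equation}\label{eq:poly}
|D^2Q_{j+1}-D^2Q_j|\leq C\big(\ex(y,r_j)+\ex(y,r_{j+1})\big),
\end{equation}
with the corresponding scaled bounds for the lower order coefficients.

Let $\mc R$ be the open set of points of $W$ near which $g$ is $C^2$ with positive definite Hessian. We call these points \emph{regular}.

\begin{proposition}\label{prop:eps}
If $y_0\in W\cap\mc D$ and $H(y_0)>0$, then $y_0\in\mc R$. Moreover $g\in C^{2,\alpha}_{\mathrm{loc}}(\mc R)$ and $J=\omega$ on $\mc R$.
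\end{proposition}
\begin{proof}
The face of $y_0$ is a point, so $y_0$ has a neighbourhood $N$ as above. Let $H(y_0)\geq2\lambda I$ with $\lambda>0$. Suppose that on a ball $B_r(y)\subset N$ there is a quadratic polynomial $Q$ with
\begin{equation}\label{eq:flat}
|g-Q|\leq\lambda r^2/100,\qquad D^2Q\geq\lambda I.
\end{equation}
The second difference of $g$ over any segment of length $r/2$ in the ball is at least $\lambda r^2/16-4\lambda r^2/100>0$. Hence every face meeting $B_{r/2}(y)$ lies in $B_r(y)$, and \eqref{eq:defect} gives $\delta(y,r)\leq Cr^\alpha$.

Given $\varepsilon>0$, choose $r_0$ such that $r_0^\alpha\leq\varepsilon$, $B_{2r_0}(y_0)\subset N$, and $g$ is within $\varepsilon r_0^2$ of its Taylor polynomial at $y_0$ on this ball. Fix $y\in B_{r_0}(y_0)$. Then $\ex(y,r_0)\leq\varepsilon$ and $|D^2Q_0-H(y_0)|\leq C\varepsilon$. If \eqref{eq:flat} holds for $(r_j,Q_j)$ for all $j<n$, then Lemma \ref{lem:iter} with $\beta=\alpha$ and \eqref{eq:poly} give
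\[
\ex(y,r_n)\leq C\varepsilon\kappa^{n\alpha},\qquad|D^2Q_n-H(y_0)|\leq C\varepsilon,
\]
with $C$ independent of $n$, $y$ and $\varepsilon$. For small $\varepsilon$, this implies \eqref{eq:flat} for $(r_n,Q_n)$.

By induction these bounds hold for all $n$ and all $y\in B_{r_0}(y_0)$. Campanato's characterization of H\"older spaces shows that $g$ is $C^{2,\alpha}$ near $y_0$, with $D^2g\geq\lambda I$. In particular $\ell=0$ there, and $\sigma=0$ by \eqref{eq:defect}.
\end{proof}

\section{Dimension of the singular set}\label{sec:dim}

In this section we estimate the size of $T(N\setminus\mc R)$ and deduce the main theorem. Fix
\[
\frac1{1+\alpha}<\gamma<1,\qquad s\coloneqq d-1+\gamma,\qquad\beta_0\coloneqq\alpha\gamma,\qquad q\coloneqq\frac1\alpha,
\]
and note that
\begin{equation}\label{eq:exponents}
\beta_0>1-\gamma,\qquad2\beta_0>\alpha,\qquad q>1 .
\end{equation}
We write $\lesssim$ for an inequality that holds for all small $r$, with a constant that may depend on the base point but not on $r$.

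\subsection{Reduction to corank one}
Call a point $p$ \emph{light} if $\nu_t(B_r(p))\leq r^s$ for all small $r$. By the Vitali covering lemma, the points that are not light form a set of finite $\mc H^s$ measure. It remains to study
\[
S\coloneqq\{y\in N\setminus\mc R~:~T(y)\text{ is light}\}.
\]

\begin{lemma}\label{lem:crude}
Let $y_0\in S$. Then $y_0\in\mc D$, and $H_0\coloneqq H(y_0)$ has a one-dimensional kernel. Moreover $\det(I-H_0)=\omega(y_0)$ and, for every $m<\infty$,
\begin{equation}\label{eq:crude}
\sup_{B_r(y_0)}\ell\lesssim r^\gamma,\qquad\Big(\fint_{B_r(y_0)}|H-H_0|^m\Big)^{1/m}\lesssim r^{\beta_0}.
\end{equation}
\end{lemma}
\begin{proof}
For $y\in B_r(y_0)$, the face $G(y)\subset N$ contains a segment of length $\ell(y)$. The $r$-neighbourhood of this segment lies in a fixed compact subset of $U$, and $T$ maps it into $B_{2r}(T(y_0))$. Hence $r^{d-1}\ell(y)\lesssim r^s$, which is the first bound.

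By \eqref{eq:defect}, $|\log J-\log\omega(y_0)|\lesssim r^{\beta_0}$ a.e.\ on $B_r(y_0)$. Lemma \ref{lem:iter} and \eqref{eq:poly} provide a quadratic polynomial $Q$ such that $h\coloneqq g-Q$ satisfies $|h|\lesssim r^{2+\beta_0}$ on $B_r(y_0)$. Put $H_0\coloneqq D^2Q$ and $A_0\coloneqq I-H_0$. The quadratic rescalings of $\varphi$ at $y_0$ converge to the form with Hessian $A_0$. So $cI\leq A_0\leq I$, and $\det A_0=\omega(y_0)$ by weak continuity of the Monge--Amp\`ere measure. Therefore
\[
F(A_0-D^2h)-F(A_0)=\log J-\log\omega(y_0),
\]
and the rescaled $W^{2,m}$ estimate gives the second bound. That estimate applies to $W^{2,\infty}$ solutions with a bounded measurable right-hand side, as one sees by mollifying the latter and using the ABP estimate.

By Morrey's inequality,
\[
|T(y)-T(y_0)-H_0(y-y_0)|\lesssim r^{1+\beta_0}\qquad\text{on }B_r(y_0).
\]
Thus $y_0\in\mc D$ and $H(y_0)=H_0$, and this matrix is singular by Proposition \ref{prop:eps}. Suppose that its kernel contains a plane. Consider a box centered at $y_0$, with two sides of length $r^{1/(1+\beta_0)}$ in that plane and the other sides of length $r$. It is mapped into $B_{Cr}(T(y_0))$, so that
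\[
r^{d-2+2/(1+\beta_0)}\lesssim r^{d-1+\gamma}.
\]
This is impossible, because $(1+\beta_0)(1+\gamma)>(2-\gamma)(1+\gamma)>2$ by \eqref{eq:exponents}.
\end{proof}

\subsection{The defect along segments}
Let
\[
\mc G\coloneqq\{y\in N\cap\mc D~:~\ell(y)>0,\ \operatorname{rank}H(y)=d-1\}.
\]
For $y\in\mc D$ the matrix $H(y)$ vanishes on $G(y)-y$. So the face of a point $y\in\mc G$ is a segment, whose direction spans $\ker H(y)$. Let $\tau(y)$ be the distance from $y$ to the nearer endpoint. The endpoint errors at scale $r$ are measured by
\[
\Theta_r\coloneqq\ell^\alpha\min\{1,r/\tau\}\quad\text{on }\mc G,\qquad\Theta_r\coloneqq0\quad\text{elsewhere}.
\]
This function is Borel, since $\ell$ and $\tau(y)=\max\{|z|:y\pm z\in G(y)\}$ are upper semicontinuous on $N$.

\begin{lemma}\label{lem:seg}
For all $r>0$,
\begin{equation}\label{eq:tips}
\int\Theta_r^q\leq Cr .
\end{equation}
Moreover, let $e$ be a Borel unit vector field on $\mc G$ that is parallel to each face and constant on it. If $B_r(y_0)\subset N$ and $\zeta\in C_c^\infty(B_r(y_0))$, then
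\begin{equation}\label{eq:inv}
\Big|\int_{\mc G}\sigma\,e\cdot\nabla\zeta\Big|\leq C\int(\Theta_r+r^\alpha)\Big(|\nabla\zeta|+\frac{|\zeta|}{r}\Big).
\end{equation}
\end{lemma}
\begin{proof}
On $\mc G$, let $1/w$ be the product of the $d-1$ non-zero eigenvalues of $H$, with $w=1$ if $d=1$. We have $T(\mc G)\subset\Gamma$. The coarea formula for Lipschitz maps into rectifiable sets \cite[3.2.22]{Fed} gives
\begin{equation}\label{eq:coarea}
\int_{\mc G}\phi=\int_\Gamma\int_{\mc G\cap T^{-1}(p)}\phi\,w\,\ed\mc H^1\,\ed\mc H^{d-1}(p)
\end{equation}
for integrable $\phi$. Applied on all of $N\cap T^{-1}(\Gamma)$, the coarea formula also shows that a Lebesgue null subset of $N$ meets $\mc H^{d-1}$-almost every fibre over $\Gamma$ in an $\mc H^1$-null set.

We may therefore work on one segment, of length $\ell$, that meets $\mc G$ in positive length and on which almost every point belongs to $\mc D$ and satisfies \eqref{eq:defect}. Parametrize it by arclength $x\in(0,\ell)$. At points $x_1<x_2$ of $\mc D$, Lemma \ref{lem:hess}(2) gives
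\[
\frac{x_1}{x_2}H(x_1)\leq H(x_2)\leq\frac{\ell-x_1}{\ell-x_2}H(x_1).
\]
So the rank is constant, and almost all of the segment lies in $\mc G$. These inequalities also show that $\log w$ has a locally Lipschitz representative, and that $w(x)\leq3^{d-1}w(x')$ whenever $x'$ lies in the middle third. By Lemma \ref{lem:hess}(1), $\log J$ has a concave representative, and its oscillation is at most $C\ell^\alpha$ by \eqref{eq:defect}. Altogether,
\begin{equation}\label{eq:along}
|(\log w)'|\leq\frac{d-1}\tau,\qquad\ell\sup w\leq3^d\int_0^\ell w,\qquad|(\log J)'|\leq\frac{C\ell^\alpha}\tau .
\end{equation}
Since $\alpha q=1$ and $q>1$,
\[
\int_0^\ell\Theta_r^q\,w\leq\ell\sup w\int_0^\ell\min\{1,r/\tau\}^q\leq Cr\int_0^\ell w.
\]
Together with \eqref{eq:coarea} and $|N|<\infty$, this proves \eqref{eq:tips}.

For \eqref{eq:inv}, set $\tilde\sigma\coloneqq\min\{1,\tau/r\}\,(\log J-\log\omega(y_0))$. On the part of the segment inside $B_r(y_0)$ we have $|\log\omega-\log\omega(y_0)|\leq Cr^\alpha$. There, \eqref{eq:defect} and \eqref{eq:along} give
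\[
|\sigma-\tilde\sigma|\leq C(\Theta_r+r^\alpha),
\]
\[
|(\tilde\sigma w)'|\leq C(\ell^\alpha+r^\alpha)\min\Big\{\frac1r,\frac1\tau\Big\}w\leq\frac Cr(\Theta_r+r^\alpha)w.
\]
The function $\tilde\sigma w$ is Lipschitz and vanishes at both endpoints. Replace $\sigma$ by $\tilde\sigma$, integrate by parts along the segment, and use \eqref{eq:coarea}.
\end{proof}

\subsection{Improved decay in the degenerate direction}
For $0<\beta\leq\alpha$ define
\[
M(y,r)\coloneqq\Big(\fint_{B_r(y)}\Theta_r^q\Big)^{1/q},\qquad S_\beta\coloneqq\{y\in S~:~M(y,r)\lesssim r^\beta\}.
\]
Since $\Theta_r$ increases with $r$, it is enough to test this condition on dyadic radii. By \eqref{eq:crude}, $S_\beta=S$ for $\beta\leq\beta_0$.

\begin{lemma}\label{lem:improved}
Let $y_0\in S_\beta$ and let $e_0$ be a unit vector in $\ker H(y_0)$. Then
\[
\fint_{B_r(y_0)}|He_0|\lesssim r^\beta .
\]
\end{lemma}
\begin{proof}
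We keep the notation of Lemma \ref{lem:crude} and write $B_r=B_r(y_0)$. Let $L\coloneqq\tr(A_0^{-1}D^2\,\cdot\,)$. Expanding $\log J=\log\det(A_0-D^2h)$ gives
\[
Lh=-\sigma+R,\qquad|R|\lesssim r^\alpha+|H-H_0|^2\quad\text{a.e.\ on }B_r .
\]
The function $v\coloneqq\partial_{e_0}h$ has gradient $He_0$. For $\zeta\in C_c^\infty(B_r)$, integration by parts yields
\begin{equation}\label{eq:weak}
\int A_0^{-1}\nabla v\cdot\nabla\zeta=\int(R-\sigma)\,e_0\cdot\nabla\zeta .
\end{equation}

Choose the field $e$ of Lemma \ref{lem:seg} with $e\cdot e_0\geq0$. We claim that
\begin{equation}\label{eq:tilt}
|\sigma e_0-\mathbf 1_{\mc G}\,\sigma e|\lesssim r^{\beta_0}|H-H_0|\qquad\text{a.e.\ on }B_r .
\end{equation}
Recall that $|\sigma|\lesssim r^{\beta_0}$ and that $H_0$ has rank $d-1$. Where $\ell=0$ we have $\sigma=0$. At a point of $\mc D\setminus\mc G$ with $\ell>0$, the rank of $H$ is at most $d-2$, so $|H-H_0|$ is bounded below. On $\mc G$ we have $|e-e_0|\leq C|H_0e|=C|(H_0-H)e|$. This proves the claim.

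By \eqref{eq:crude} and $2\beta_0>\alpha$, both $R$ and the right-hand side of \eqref{eq:tilt} have $L^q$ average $O(r^\alpha)$ on $B_r$. Insert \eqref{eq:tilt} and \eqref{eq:inv} in \eqref{eq:weak}. The H\"older and Poincar\'e inequalities give
\[
\Big|\fint_{B_r}A_0^{-1}\nabla v\cdot\nabla\zeta\Big|\lesssim\big(M(y_0,r)+r^\alpha\big)\Big(\fint_{B_r}|\nabla\zeta|^{q'}\Big)^{1/q'},
\]
where $q'$ is the conjugate exponent of $q$.

By the $W^{1,q}$ estimate for the Dirichlet problem with constant coefficients, $v=v_1+v_2$ on $B_r$, where $Lv_1=0$ and $(\fint_{B_r}|\nabla v_2|^q)^{1/q}\lesssim r^\beta$. Set $D(r)\coloneqq\min_{\xi\in\R^d}(\fint_{B_r}|\nabla v-\xi|^q)^{1/q}$. Interior estimates for $v_1$ give
\[
D(\kappa r)\leq C\kappa D(r)+C\kappa^{-d/q}r^\beta\qquad\text{for }\kappa\leq1/2 .
\]
Since $\beta<1$, iteration yields $D(r)\lesssim r^\beta$. The averages of $\nabla v$ on $B_r$ therefore converge at rate $r^\beta$. Their limit is zero by \eqref{eq:crude}.
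\end{proof}

\begin{proposition}\label{prop:null}
We have $\mc H^s(T(S))=0$.
\end{proposition}
\begin{proof}
For $y\in S$ let $e_y$ be a unit vector in $\ker H(y)$. Let $S_{\beta,n}$ be the set of $y\in S_\beta$ such that, for all $r\leq1/n$ and all $\xi\perp e_y$,
\[
\fint_{B_r(y)}|He_y|\leq nr^\beta,\qquad\fint_{B_r(y)}|H\xi|\geq\frac{|\xi|}n .
\]
By Lemmas \ref{lem:crude} and \ref{lem:improved}, $S_\beta=\bigcup_nS_{\beta,n}$. In the rest of the proof, constants may depend on $n$.

\emph{The image of one cube.} Let $y,z\in S_{\beta,n}$ with $|y-z|\leq r\leq1/(2n)$. Since $B_r(z)\subset B_{2r}(y)$, we have $\fint_{B_r(z)}|He_y|\leq Cr^\beta$. The two conditions at $z$ imply that the component of $e_y$ orthogonal to $e_z$ has length at most $Cr^\beta$. As $0\leq H\leq I$, the average of $|He_y|$ is then at most $Cr^\beta$ on every ball of radius at most $2r$ centered at $y$ or at $z$.

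Now $He_y$ is the gradient of the Lipschitz function $e_y\cdot T$. Summing the Poincar\'e inequality over dyadic balls centered at $y$ and $z$, we get
\[
|e_y\cdot(T(z)-T(y))|\leq Cr^{1+\beta}.
\]
So $T$ maps the part of $S_{\beta,n}$ in a small cube of side $r$ into a box with $d-1$ sides $Cr$ and one side $Cr^{1+\beta}$. This box is covered by $Cr^{-\beta(d-1)}$ sets of diameter $r^{1+\beta}$. The sum of the $s$-th powers of their diameters is at most
\begin{equation}\label{eq:cost}
Cr^{d-1+(1+\beta)\gamma}.
\end{equation}

\emph{Counting cubes.} Choose $\varepsilon>0$ with $\alpha/\varepsilon\in\mathbb N$ and $\varepsilon<\min\{\beta_0,(1+\alpha)\gamma-1\}$. Then $S$ is the union of $S_\alpha$ and of the sets $S_\beta\setminus S_{\beta+\varepsilon}$, for $\beta=\varepsilon,2\varepsilon,\dots,\alpha-\varepsilon$.

The set $S_{\alpha,n}$ is covered by $Cr^{-d}$ cubes of side $r$. By \eqref{eq:cost} the total sum is at most $Cr^{(1+\alpha)\gamma-1}$, which tends to zero. Hence $\mc H^s(T(S_{\alpha,n}))=0$.

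Next let $\beta\leq\alpha-\varepsilon$. Select the dyadic cubes of side $r=2^{-k}$ that contain a point $y$ with $M(y,r)>r^{\beta+\varepsilon}$. Every point of $S_{\beta,n}\setminus S_{\beta+\varepsilon}$ lies in a selected cube for infinitely many $k$. The integral of $\Theta_r^q$ over the triple of a selected cube is at least $c\,r^{d+q(\beta+\varepsilon)}$. By \eqref{eq:tips}, the number of selected cubes of side $r$ is at most
\[
Cr^{-d+q(\alpha-\beta-\varepsilon)}\leq Cr^{-d+\alpha-\beta-\varepsilon}.
\]
Multiplying by \eqref{eq:cost} gives $Cr^a$, with
\[
a=(1+\alpha)\gamma-1-\varepsilon+(\alpha-\beta)(1-\gamma)>0 .
\]
Sum over $k\geq k_0$ and let $k_0\to\infty$. This shows that $\mc H^s(T(S_{\beta,n}\setminus S_{\beta+\varepsilon}))=0$.
\end{proof}

\subsection{The partial regularity theorem}

\begin{theorem}\label{th:main}
Let $\alpha\in(0,1)$, let $\nu_0,\nu_1$ satisfy \textup{(H)}, and let $t>1$. The support of $\nu_t$ is the disjoint union of an open set $O_t\subset\R^d$ and a closed set $\Sigma_t$, either of which may be empty, with the following properties.
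\begin{enumerate}
\item The Hausdorff dimension of $\Sigma_t$ is at most $d-1+1/(1+\alpha)$.
\item On $O_t$ the measure $\nu_t$ has a positive density of class $C^{0,\alpha}_{\mathrm{loc}}$. This density is $C^\infty$, or real analytic, if $\rho_0$ and $\rho_1$ are so on $\Omega_0$ and $\Omega_1$.
\item There is an open set $\Omega_0^t\subset\Omega_0$ on which the solution $u$ of \eqref{eq:D} is $C^{2,\alpha}_{\mathrm{loc}}$, and such that $(1-t)\Id+t\nabla u$ is a diffeomorphism from $\Omega_0^t$ onto $O_t$ pushing $\nu_0|_{\Omega_0^t}$ to $\nu_t|_{O_t}$.
\end{enumerate}
In particular, $\nu_t=\nu_t|_{O_t}+\nu_t|_{\Sigma_t}$ is the Lebesgue decomposition of $\nu_t$.
\end{theorem}
\begin{proof}
Set $O_t\coloneqq T(\mc R)$ and $\Sigma_t\coloneqq\supp\nu_t\setminus O_t$. By Proposition \ref{prop:eps}, both $T$ and $P$ are local $C^{1,\alpha}$ diffeomorphisms on $\mc R$. Their fibres are convex, so a fibre that meets $\mc R$ is a point. Hence they are diffeomorphisms from $\mc R$ onto open sets, and $T^{-1}(O_t)=\mc R$. For $y\in\mc R$, the density of $\nu_t$ at $T(y)$ is $\mu(y)/\det H(y)$. On $\mc R$, the function $\varphi$ is a classical solution of the elliptic equation
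\begin{equation}\label{eq:MA}
\det D^2\varphi=\frac{\mu}{\nu(\nabla\varphi)},
\end{equation}
so it is smooth, or analytic, with the data. This proves (2). Equation \eqref{eq:MA} also says that $P$ pushes $\mu|_{\mc R}$ to $\nu|_{P(\mc R)}$. Undoing the scaling gives (3), with $\Omega_0^t=P(\mc R)/(t-1)$.

To prove (1), let $p\in\Sigma_t$ lie outside the countably rectifiable set $\partial(\dom g^*)\cup\Gamma\cup T(\partial U)$. The point $p$ belongs to the closure of $T(U)$, and $\partial g^*$ is bounded near $p$. So $p=T(y)$ for some $y\in U\setminus\mc R$ with $G(y)=\{y\}$. Therefore
\begin{equation}\label{eq:split}
\Sigma_t\subset\partial(\dom g^*)\cup\Gamma\cup T(\partial U)\cup T(Z_1)\cup T(Z_2),
\end{equation}
where
\[
Z_1\coloneqq\{y\in U\setminus W:\ell(y)=0\},\qquad Z_2\coloneqq\{y\in W\setminus\mc R:\ell(y)=0\}.
\]

A point $y\in Z_1$ has arbitrarily small saturated neighbourhoods. By \eqref{eq:balance}, the image of each of them under $P$ meets $V$, so $P(y)\in\partial V$. Since $\nu$ is bounded, Lemma \ref{lem:jac}(1) bounds $J$, and hence $A$, from below near $y$. Thus $P$ is bi-Lipschitz on a ball around $y$. It follows that $Z_1$ is covered by countably many Lipschitz images of subsets of $\partial V$. So $Z_1$ and $T(Z_1)$ are countably rectifiable.

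Finally, $Z_2$ is covered by countably many sets $N$ as in Proposition \ref{prop:defect}. For each of them, a point of $T(N\setminus\mc R)$ either belongs to $T(S)$ or is not light. Proposition \ref{prop:null} gives $\dim_{\mc H}T(Z_2)\leq d-1+\gamma$, and we let $\gamma$ decrease to $1/(1+\alpha)$.
\end{proof}

\section{Rectifiability and extrapolation of shapes}\label{sec:rect}

All the sets in \eqref{eq:split} except the last are countably rectifiable. In this section we give a condition under which the last one is empty.

\begin{lemma}\label{lem:noface}
Suppose that $\rho_0,\rho_1$ are $C^\infty$, with $D^2\log\rho_0\leq0$ on $\Omega_0$ and $D^2\log\rho_1\geq0$ on $\Omega_1$. Then every compact face contained in $W$ is a single regular point.
\end{lemma}
\begin{proof}
Let $G$ be such a face, and let $N$ be given by Proposition \ref{prop:defect}. Since $P$ is a translation on each face, $\log\omega$ is convex on each face in $N$. By Lemma \ref{lem:hess} and Jensen's inequality,
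\[
\Psi\coloneqq\omega/J=\exp(\log\omega-\log\det A)
\]
is admissible in \eqref{eq:balance}. The two relations there give
\[
\int_N\Psi\mu\leq\int_N\mu=\int_N\Psi^{-1}\mu .
\]
So $\int_N(\Psi+\Psi^{-1}-2)\mu\leq0$, and $J=\omega$ a.e.\ on $N$. By Lemma \ref{lem:iter}, $\varphi\in C^{2,\alpha}_{\mathrm{loc}}(N)$. It solves \eqref{eq:MA} and is therefore smooth.

Differentiate the logarithm of \eqref{eq:MA} twice in a unit direction $e$. The function $v\coloneqq\partial_{ee}\varphi\leq1$ satisfies
\begin{multline*}
\tr(A^{-1}D^2v)+(\nabla\log\nu)(P)\cdot\nabla v\\
=\tr\big((A^{-1}\partial_eA)^2\big)+\partial_{ee}\log\mu-(D^2\log\nu)(P)Ae\cdot Ae\geq0 .
\end{multline*}
Suppose that $H(y)e=0$ at some $y\in G$. Then $v(y)=1$, and the strong maximum principle gives $v=1$ on a connected neighbourhood of $G$. Since $H\geq0$, we have $He=0$ there. Hence $G\cap(y+\R e)$ is both open and closed in the line $y+\R e$, which contradicts the compactness of $G$. So $H>0$ on $G$.
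\end{proof}

\begin{theorem}\label{th:rect}
Assume \textup{(H)}, and suppose that $\rho_0,\rho_1$ are $C^\infty$ with $D^2\log\rho_0\leq0$ on $\Omega_0$ and $D^2\log\rho_1\geq0$ on $\Omega_1$. Then, for every $t>1$, the closed set $\Sigma_t$ is countably rectifiable. The singular part of $\nu_t$ is exactly the mass that has merged, namely $T_\#(\mu|_{\{\ell>0\}})$. If $\rho_0$ and $\rho_1$ are locally constant, then in addition $\nu_t$ has a real analytic density on $\R^d\setminus\Sigma_t$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:noface}, $Z_2$ is empty, so \eqref{eq:split} gives the first statement. The singular part of $\nu_t$ is $T_\#(\mu|_{U\setminus\mc R})$, and $U\setminus\mc R$ differs from $U\cap\{\ell>0\}$ by the null set $Z_1$. The last statement follows from Theorem \ref{th:main}(2).
\end{proof}

\section{Particular solutions}\label{sec:ex}

We describe the examples through $\mu$ and $\nu$. For any given $t>1$, the data $\nu_0,\nu_1$ are recovered by dilation.

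\subsection{Formation of an atom}\label{sec:atom}
Let $d=1$ and let $\mu$ be uniform on $(-3,3)$. Let $\nu$ be a smooth, even, positive probability density on $(-2,2)$, non-decreasing in $|x|$ and equal to $1/3$ for $|x|\geq1$. Take $f(x)=(|x|-1)_+^2/2$, so that $P$ has slope $1$ on $(-1,1)$ and slope $1/2$ elsewhere.

Then $P_\#\mu$ has density $1/6$ on $(-1,1)$ and agrees with $\nu$ outside this interval. The optimality conditions in \eqref{eq:opt} follow, and $\nu_t$ is the sum of $\delta_0/3$ and of the density $1/3$ on $(-1,1)$. Although the data are smooth, $T$ is not $C^1$, and $\sigma$ does not vanish identically on the face $[-1,1]$.

\subsection{Sharpness of the dimension bound}

\begin{proposition}\label{prop:sharp}
Let $d\geq1$, $\alpha\in(0,1)$ and $t>1$. There are measures $\nu_0,\nu_1$ on two boxes, with $\alpha$-H\"older densities bounded above and away from zero, such that the singular part of $\nu_t$ is non-zero and vanishes on every Borel set of dimension less than $d-1+1/(1+\alpha)$. In particular, equality holds in \eqref{eq:dim}.
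\end{proposition}
\begin{proof}
Build a Cantor set $K\subset[0,1]$ by removing, at step $n\geq1$, a centered open interval of length $b_n\coloneqq2^{-n}n^{-2}$ from each of the $2^{n-1}$ remaining intervals. Then $|K|=1-\pi^2/12>0$. Let $k''=\operatorname{dist}(\cdot,K)^\alpha$, and for $x=(x_1,x')$ set
\[
f(x)\coloneqq k(x_1)+\tfrac12|x'|^2 .
\]
Let $\nu$ be uniform on $(0,1)^d$ and $\mu\coloneqq(\Id+\nabla f)_\#\nu$. The measure $\mu$ lives on a box, and its density at $x+\nabla f(x)$ is $2^{1-d}/(1+k''(x_1))$, which is $\alpha$-H\"older. The conditions \eqref{eq:opt} hold with $P_\#\mu=\nu$, so $\nu_t=(\nabla f)_\#\nu$.

We have $|k'(K)|=\int_Kk''=0$, while $k''>0$ outside $K$. Hence the singular part of $\nu_t$ is the product of $\theta\coloneqq k'_\#(\mathbf 1_K\,\ed x)$ with Lebesgue measure on $(0,1)^{d-1}$.

Each of the $2^n$ intervals left after step $n$ meets $K$ in measure $2^{-n}|K|$. It contains a gap of length $b_{n+1}$, so its image under $k'$ has length at least $c\,b_{n+1}^{1+\alpha}$. A shorter interval meets at most two of these images, and its $\theta$-measure is at most $2^{1-n}$. Therefore $\theta(B_r)\leq C_\gamma r^\gamma$ for all $\gamma<1/(1+\alpha)$ and all intervals $B_r$ of radius $r\leq1$. The singular part of $\nu_t$ thus gives mass at most $C_\gamma r^{d-1+\gamma}$ to balls of radius $r$, and the mass distribution principle concludes the proof.
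\end{proof}

\begin{remark}[Smooth densities]\label{rem:smooth}
Take instead for $k''$ a smooth non-negative function that vanishes exactly on $K$. Both densities are then $C^\infty$, and $\theta$ is singular, non-zero and without atoms. The singular part of $\nu_t$ gives mass $o(r^{d-1})$ to balls of radius $r$, uniformly in the center, so it vanishes on every countably rectifiable set. The convexity assumptions in Theorem \ref{th:rect} therefore cannot simply be dropped.
\end{remark}

\end{document}
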